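# Unions of Regular Patterns with Don't Cares: Characteristic Sets, Compactness and Sidon Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato, Mukouchi and Zheng proved that, over an alphabet Σ of about $2k$ letters, unions of $k$ regular pattern languages have characteristic sets given by short substitutions and have compactness with respect to containment. We determine how far these two results extend when each pattern may contain $h$ don't cares, that is, symbols standing for exactly one letter.

The first result extends at no cost in the order of $\sharp\Sigma$. Substitutions of length at most $h+1$ give a characteristic set whenever $\sharp\Sigma\ge 4k+1$, and this length is optimal. The second result does not. We define a function $\rho$, with $\rho(0)=2$, and prove that containment over Σ in such unions always implies containment over every larger alphabet if and only if $\sharp\Sigma\ge k\rho(h)+1$. If the contained patterns have no don't cares, the exact condition is $\sharp\Sigma\ge\max\{(k-1)\rho(h)+1,\ k+2\}$. For $k\ge2$ and $h\ge1$, the bound $k\rho(h)+1$ is also the exact threshold for compactness of patterns whose variables are adjacent only to constants. Finally, $\rho(h)=(1+o(1))\sqrt h$, and Sidon sets give asymptotically optimal counter-examples.

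## 1 Introduction

A regular pattern is a string of constants from an alphabet Σ and of pairwise distinct variables, each of which stands for a nonempty string. Such a pattern can require that at least three letters lie between $a$ and $b$. To require exactly three, one adds a *don't care* symbol $\diamond$, which stands for a single letter. For example, $x\,a{\diamond}{\diamond}{\diamond}b\,y$ expresses this requirement. Symbols of this kind are common in sequence motifs and in text queries.

For a set $P$ of patterns, let $L(P)$ be the union of their languages. Let $S_n(P)$ be the part of $L(P)$ obtained from substitutions of length at most $n$. Arimura, Shinohara and Otsuki [2] based an efficient learning algorithm for unions of $k$ regular patterns on *compactness*: a pattern language contained in such a union is contained in one of its members. Arimura and Shinohara [1] proved compactness for $\sharp\Sigma\ge2k+1$. Sato, Mukouchi and Zheng [9] showed that $S_1(P)$ is then a characteristic set, so that testing it suffices to test all of $L(P)$. For $k\ge 3$ they showed that $S_2(P)$ is one when $\sharp\Sigma\ge2k-1$, and that $2k-1$ is the exact threshold for compactness. Uemura and Sato [11] treated erasing patterns. We also recall work of Taketa, Uchida, Shoudai and their coauthors on patterns without adjacent variables, for which we cannot give a precise reference.

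Since the thresholds of [9] are exact, we ask how far the class of patterns can be enlarged. The number 2 in those thresholds comes from Lemma 10 of [9]: if three different constants, put in place of a variable of $p$, all give instances of $q$, then $p$ is an instance of $q$. This lemma fails once $q$ has a single don't care. We find what replaces it for $h$ don't cares. The number 2 becomes a number $\rho(h)$ satisfying

$$\sqrt h-h^{0.2625}\ \le\ \rho(h)\ \le\ \sqrt h+h^{1/4}+5,$$

where the upper bound holds for all $h$ and the lower bound for large $h$ (Theorem 8).

Some care is needed in stating compactness, because $L(x)=L(\diamond)\cup L(xy)$ over every alphabet. We call a containment *generic* if it remains true when new letters are added to Σ. For regular patterns, generic containment is the syntactic containment of [9]. Let $Q$ range over sets of at most $k$ patterns with at most $h$ don't cares each. We prove the following.

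- Every containment $L(P)\subseteq L(Q)$ is generic if and only if $\sharp\Sigma\ge k\rho(h)+1$. For $P$ without don't cares, the exact condition is $\sharp\Sigma\ge\max\{(k-1)\rho(h)+1,\ k+2\}$ (Theorem 15). At $h=0$ and $k\geq 3$ these are the numbers $2k+1$ and $2k-1$ of [9].
- If variables may be adjacent only to constants, and $k\ge2$, $h\ge1$, then compactness holds if and only if $\sharp\Sigma\ge k\rho(h)+1$ (Theorem 16).
- In contrast, $S_{h+1}(P)$ is a characteristic set as soon as $\sharp\Sigma\ge4k+1$, however large $h$ is (Theorem 11).

Thus the two properties that appear together in [9] separate. One needs $\Theta(k)$ letters and the other needs $\Theta(k\sqrt h)$ letters. We know of no earlier alphabet threshold in terms of $k$ and $h$ for $h\ge1$.

Several ideas are borrowed. Testing containment with short runs of a fresh letter is the method of canonical models of Miklau and Suciu [8]. Our bounds on $\rho$ use the difference sets of Singer [10] and adapt Lindström's proof [7] of the Erdős–Turán bound [5] for Sidon sets. The adaptation is needed because our partial words may be arbitrarily long, and only their don't cares are counted. The nesting in Lemma 14 is modelled on Example 1 of [9]. For a different use of additive combinatorics in matching with don't cares, see Bathie, Charalampopoulos and Starikovskaya [4].

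## 2 Regular Patterns with Don't Cares

Throughout, Σ is a finite alphabet with at least two letters, $k\ge1$ and $h\ge0$. A *pattern* is a nonempty string of letters of Σ, don't cares $\diamond$ and variables, in which no variable is repeated. By $\mathcal{RP}_h$ we denote the set of patterns with at most $h$ don't cares, and by $\mathcal{RP}_h^k$ the class of its subsets of size at most $k$. Thus $\mathcal{RP}_0$ consists of the usual regular patterns. The symbols $P$ and $Q$ always denote finite sets of patterns.

For $\Gamma\supseteq\Sigma$, the language $L_\Gamma(p)$ is obtained by replacing each variable of $p$ with a string in $\Gamma^+$ and each $\diamond$, independently, with a letter of Γ. We write $L(p)=L_\Sigma(p)$. The set $S_n(p)\subseteq L(p)$ is obtained by allowing only strings of length at most $n$ for the variables.

Fix a letter $z\notin\Sigma$, and put $\Sigma_z=\Sigma\cup\{z\}$ and $L_z(p)=L_{\Sigma_z}(p)$. Let $Z_n(p)$ be the set of strings obtained by replacing each $\diamond$ with $z$ and each variable with one of $z,z^2,\dots,z^n$. All these notations extend to sets of patterns by taking unions.

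We write $p\preceq q$ if $p$ results from $q$ by replacing variables with patterns and some don't cares with letters. We write $P\sqsubseteq Q$ if each $p\in P$ satisfies $p\preceq q$ for some $q\in Q$.

**Definition 1.** A finite set $S\subseteq L(P)$ is a *characteristic set* for $L(P)$ within $\mathcal{RP}_h^k$ if $S\subseteq L(Q)$ implies $L(P)\subseteq L(Q)$ for all $Q\in\mathcal{RP}_h^k$.

**Definition 2.** $P$ is *generically contained* in $Q$, written $P\trianglelefteq Q$, if $L_\Gamma(P)\subseteq L_\Gamma(Q)$ for every $\Gamma\supseteq\Sigma$.

In a string of $L_z(q)$, every $z$ is produced by a variable or a don't care. This gives two facts for $q\in\mathcal{RP}_h$.

(F1) If some occurrences of $z$ in a string of $L_z(q)$ are changed to other letters, the result is still generated by $q$.

(F2) If $uz^{h+1}v\in L_z(q)$, then $uz^nv\in L_z(q)$ for all $n\ge h+1$. Indeed, one of these $h+1$ letters is produced by a variable.

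**Lemma 3.** *For $Q\subseteq\mathcal{RP}_h$, the following are equivalent:*
*(i) $Z_{h+1}(P)\subseteq L_z(Q)$, (ii) $L_z(P)\subseteq L_z(Q)$, (iii) $P\trianglelefteq Q$.*

*Proof.* Only the step from (i) to (iii) needs an argument. Let $s\in L_\Gamma(p)$ with $p\in P$. Change all substituted letters of $s$ to $z$, and cut every image of a variable that is longer than $h+1$ down to length $h+1$. By (i), the result is in $L_z(q)$ for some $q\in Q$. Restore the lengths by (F2) and then the letters by (F1). □

A pattern is *separated* if every symbol adjacent to a variable is a letter of Σ.

**Lemma 4.** *Suppose that $P\cup Q\subseteq\mathcal{RP}_0$, or that all patterns in $Q$ are separated. Then $P\trianglelefteq Q$ if and only if $P\sqsubseteq Q$.*

*Proof.* The "if" part is immediate. Let $P\trianglelefteq Q$ and $p\in P$, and let $h$ be least with $Q\subseteq\mathcal{RP}_h$. Replace each $\diamond$ of $p$ with $z$ and each variable with $z^{h+1}$. Some $q\in Q$ generates the resulting string.

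Consider a run $z^{h+1}$ that replaced a variable. It meets the image of a variable $y$ of $q$. In fact it lies inside that image. This is trivial for $h=0$, and for separated $q$ it holds because the neighbours of $y$ cannot produce $z$. Changing the runs and the remaining letters $z$ back to the symbols of $p$ shows that $p\preceq q$. □

A *partial word* is a string $f=f(0)f(1)\cdots f(|f|-1)$ of letters and don't cares. An *occurrence* of $f$ in a string $s$ is a placement of $f$ over consecutive positions of $s$ such that every letter of $f$ lies over the same letter. Let $\vdash$ and $\dashv$ be two further letters, used as end markers. The next lemma describes how a pattern reacts to a change at one place of a string.

**Lemma 5.** *Let $q\in\mathcal{RP}_h$ and $u,v\in\Sigma_z^*$, and put $W_q=\{w\in\Sigma_z^+\mid uwv\in L_z(q)\}$. Then one of the following holds.*

*(I) $W_q=\{w\in\Sigma_z^+\mid |w|\ge n_0\}$ for some $n_0$.*

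*(II) There are letters $a_q,b_q$ such that every $w\in W_q$ contains $b_q$ and, further to the right, $a_q$.*

*(III) There is a partial word $f$ with at most $h$ don't cares, beginning with a letter $a_q$ and ending with a letter $b_q$, with the following property. For every $w\in W_q$, some occurrence of $f$ in ${\vdash}uwv{\dashv}$ meets $w$, and this occurrence puts a letter over $w$ unless $z^{|w|}\in W_q$.*

*Proof.* A *gap* of ${\vdash}q{\dashv}$ is a maximal factor consisting of variables and don't cares that contains a variable. A gap of length $g$ generates exactly the strings of length at least $g$. Deleting the gaps leaves partial words $f_0,\dots,f_m$, each beginning and ending with a letter.

A *placement* of consecutive words of this list is a choice of occurrences in the given order, with neighbouring occurrences separated by at least the length of the gap between them. Put $U={\vdash}u$ and $V=v{\dashv}$. Because of the end markers, $w\in W_q$ if and only if $f_0,\dots,f_m$ have a placement in $UwV$.

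Let $i$ be largest such that $f_0,\dots,f_{i-1}$ have a placement in $U$. Let $j$ be smallest such that $f_{j+1},\dots,f_m$ have a placement in $V$. Empty lists are allowed, and the end markers give $0\le i,j\le m$. In every placement of the whole list in $UwV$, the word $f_i$ ends to the right of $U$, and $f_j$ begins to the left of $V$.

Given such a placement, we may move $f_0,\dots,f_{i-1}$ into $U$ if they are not there already, since this only increases the distance to $f_i$. Likewise we may move $f_l,\dots,f_m$ into $V$ for any $l>j$.

Suppose $j<i$. Then we may move $f_0,\dots,f_{i-1}$ into $U$ and all the other words into $V$. So with each of its strings, $W_q$ contains every string that is at least as long. It also contains all sufficiently long strings. This is (I).

Suppose $i<j$. Then the last letter of $f_i$ and the first letter of $f_j$ both lie over $w$, in this order. This is (II).

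Suppose $i=j$. Then $f=f_i$ meets $w$, and we may move the other words into $U$ and $V$. If $f$ puts only don't cares over $w$, the resulting placement also works for $z^{|w|}$. This is (III). □

## 3 $\rho(h)$ and Sidon Sets

Suppose that $f$ occurs in $uav$ for several letters $a$, each time putting a letter over the displayed position. These occurrences must agree with one another at all other positions. This suggests the following definition.

**Definition 6.** Let $f$ be a partial word over any alphabet. A set $T$ of positions of $f$ is *admissible* if

1. the symbols $f(t)$, $t\in T$, are pairwise distinct letters, and
2. for $t,t'\in T$ and $d\ne0$, we have $f(t+d)=f(t'+d)$ whenever both are defined and are letters.

By $\rho(h)$ we denote the largest size of an admissible set in a partial word with at most $h$ don't cares.

A set of integers is a *Sidon set* if different pairs of its elements have different positive differences.

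**Lemma 7.** *Let $T$ be admissible in $f$. Then $T$ is a Sidon set. Moreover, if $s,t,t'\in T$ are distinct and $e=s+t'-t$ is a position of $f$, then $f(e)=\diamond$.*

*Proof.* If $t,t',t+d,t'+d\in T$ with $d>0$, then $f(t+d)=f(t'+d)$, and hence $t=t'$.

For the second statement, suppose that $f(e)$ is a letter. Condition 2 for $s,t$ with $d=t'-t$ gives $f(e)=f(t')$. Condition 2 for $t',t$ with $d=s-t$ gives $f(e)=f(s)$. This contradicts condition 1. □

We use two published results. Singer [10] showed that for every prime power $n$ there is a Sidon set of size $n+1$ in $\{0,\dots,n^2+n\}$. Baker, Harman and Pintz [3] showed that $[x-x^{0.525},x]$ contains a prime for all large $x$.

**Theorem 8.**

*(i) $\rho(0)=2$, $\rho(1)=\rho(2)=3$ and $\rho(3)=\rho(4)=\rho(5)=4$.*

*(ii) $\rho(n^2)\ge n+1$ for every prime power $n$, and $\rho(h)\ge\sqrt h-h^{0.2625}$ for all large $h$.*

*(iii) $\rho(h)\le\sqrt h+h^{1/4}+5$ for all $h$.*

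*Proof.* Given a Sidon set $T\subseteq\{0,\dots,N\}$, put distinct letters at the positions in $T$ and don't cares at the other $N+1-\sharp T$ positions. Then $T$ is admissible, because condition 2 is vacuous for $t\ne t'$. The sets $\{0,1\}$, $\{0,1,3\}$ and $\{0,1,4,6\}$ give the lower bounds in (i). Since $\rho$ is nondecreasing, the two results quoted above give (ii).

Now let $t_1<\dots<t_r$ form an admissible set in a partial word with at most $h$ don't cares. By Lemma 7, the positions $t_1+t_j-t_i$ with $2\le i<j\le r$ are distinct and carry don't cares. Hence $\binom{r-1}{2}\le h$, which completes (i).

For (iii) we may assume $h\ge1$. Put $m=\lceil h^{1/4}\rceil$. If $r\le m+4$, there is nothing to prove, so let $r>m+4$. Consider the pairs $(i,j)$ with $1\le i<j\le r$ and $j-i\le m$. Their number is $M=mR$, where $R=r-(m+1)/2>4$. Their differences $t_j-t_i$ are distinct. Give the pairs the ranks $1,\dots,M$ in increasing order of difference.

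Let $(i,j)$ have rank $\nu$. Every pair $(l,l')$ of rank at most $\nu$ with $i\notin\{l,l'\}$ gives a position $t_i+t_{l'}-t_l$ between $t_i$ and $t_j$. By Lemma 7, these positions are distinct and carry don't cares. At most $2m$ of our pairs involve $i$. So at least $\nu-2m$ don't cares lie between $t_i$ and $t_j$.

On the other hand, a given don't care lies between $t_i$ and $t_j$ for at most $1+2+\dots+m$ of our pairs. Summing over the pairs, we obtain

$$h\,\frac{m(m+1)}2\ \ge\ \sum_{\nu=1}^M(\nu-2m)\ \ge\ \frac{M(M-4m)}2\ \ge\ \frac{m^2(R-4)^2}2 .$$

Therefore $R-4\le\sqrt{h(1+1/m)}\le\sqrt h+h^{1/4}/2$. Since $(m+1)/2\le h^{1/4}/2+1$, we get $r\le\sqrt h+h^{1/4}+5$. □

By the first paragraph of this proof, every Sidon set in $\{0,\dots,h-1\}$ has at most $\rho(h)$ elements. So replacing $h^{1/4}$ with $o(h^{1/4})$ in (iii) would do the same for the Erdős–Turán bound. As far as we know, only the coefficient of that term has been improved (cf. Hou and Zhao [6]).

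The next lemma takes the place of Lemma 10 of [9].

**Lemma 9.** *Let $Q\subseteq\mathcal{RP}_h$ and $\sharp\Sigma>\rho(h)\cdot\sharp Q$. If $u,v\in\Sigma_z^*$ and $uz^nv\notin L_z(Q)$, then $uwv\notin L_z(Q)$ for some $w\in\Sigma^n$.*

*Proof.* We may replace the letters $z$ one at a time, so let $n=1$. For each $q\in Q$ we have $z\notin W_q$, and it suffices to show that $\sharp(W_q\cap\Sigma)\le\rho(h)$.

In cases (I) and (II) of Lemma 5, this set is empty. In case (III), each $a\in W_q\cap\Sigma$ gives an occurrence of $f$ in ${\vdash}uav{\dashv}$ in which some position $t_a$ with $f(t_a)=a$ lies over the displayed $a$. If $d\ne0$ and $f(t_a+d)$ is a letter, it is the letter of ${\vdash}uav{\dashv}$ at offset $d$ from the displayed position. That letter does not depend on $a$. Hence the positions $t_a$ form an admissible set. □

## 4 $S_{h+1}(P)$ as a Characteristic Set

A single position may be hard to fill without creating an occurrence of $f$. We now show that $h+1$ consecutive positions are easy to fill.

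**Lemma 10.** *Let $q\in\mathcal{RP}_h$, $u,v\in\Sigma_z^*$ and $n=h+1$. If $uz^nv\notin L_z(q)$, then $uc^nv\in L_z(q)$ for at most four letters $c\in\Sigma$.*

*Proof.* There is no such letter in case (I) of Lemma 5, and at most one in case (II). In case (III), if $c^n\in W_q$ and $c\notin\{a_q,b_q\}$, then the occurrence of $f$ has neither of its ends in $c^n$, so it covers all of $c^n$. We show that this cannot happen for three distinct letters $c_1,c_2,c_3$.

Suppose it does. Let $I_i=\{t_i,\dots,t_i+n-1\}$ be the positions of $f$ lying over $c_i^n$ in the $i$-th occurrence. On $I_i$ the word $f$ has only the symbols $c_i$ and $\diamond$, and $c_i$ does appear because $n>h$. So the $t_i$ are distinct, say $t_1<t_2<t_3$. Put $\alpha=t_2-t_1$ and $\beta=t_3-t_2$.

A position in two of the intervals carries a don't care. Hence $I_1\cap I_3=\emptyset$, for otherwise $I_2\subseteq I_1\cup I_3$ would carry only don't cares.

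For each $s\in\{0,\dots,n-1\}$ we choose a don't care of $f$. If $t_1+s$ or $t_3+s$ carries one, we choose it. Otherwise $f(t_1+s)=c_1$ and $f(t_3+s)=c_3$. Then neither position is in $I_2$, so $s-\alpha<0$ and $s+\beta\ge n$. Thus the position

$$e=t_1+s+\beta=t_3+s-\alpha$$

lies strictly between $I_1$ and $I_3$. Measure offsets from the first position of the displayed run. The offsets $s-\alpha$ and $s+\beta$ are outside the run, and the second occurrence shows that they carry $c_1$ and $c_3$, respectively. The third occurrence puts $e$ over the offset $s-\alpha$, and the first puts $e$ over the offset $s+\beta$. Therefore $f(e)=\diamond$, and we choose $e$.

The chosen positions lie in $I_1$, in $I_3$ or between them. Within each of these three regions, the position determines $s$. So $f$ has at least $n>h$ don't cares, a contradiction. □

**Theorem 11.** *Suppose $\sharp\Sigma\ge k\cdot\min\{4,\rho(h)\}+1$. Then for every $P$, the set $S_{h+1}(P)$ is a characteristic set for $L(P)$ within $\mathcal{RP}_h^k$.*

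*Proof.* Let $Q\in\mathcal{RP}_h^k$, let $p\in P$, and let $s$ be a shortest string in $L(p)\setminus L(Q)$. It suffices to show that $s\in S_{h+1}(p)$.

Otherwise $s=uwv$, where $w$ is the image of a variable of $p$ and $|w|>h+1$. By (F1) and (F2), $uz^{h+1}v\notin L_z(Q)$. By Lemma 10 if $\sharp\Sigma>4k$, and by Lemma 9 if $\sharp\Sigma>k\rho(h)$, there is $w'\in\Sigma^{h+1}$ with $uw'v\notin L(Q)$. This string is in $L(p)$ and is shorter than $s$, a contradiction. □

We do not claim that the factor 4 is optimal. The next example shows that the length $h+1$ and the linear dependence on $k$ are.

*Example 1.* Let $a,b\in\Sigma$ be distinct, and put $p=a^{h+1}xb$ and $q=y\,a\,{\diamond}^h\,b$. The string $s=a^{h+2}b^{h+2}$ is in $L(p)\setminus L(q)$. For $h\ge1$ we have $S_h(p)\subseteq L(q)$, so $S_h(p)$ is not a characteristic set for any Σ and $k$.

Now let $Q$ consist of $q$ and the patterns $a^{h+1}cy$ with $c\in\Sigma\setminus\{a\}$. Then $S_{h+1}(p)\subseteq L(Q)$, while $s\notin L(Q)$. So $S_{h+1}(p)$ is not a characteristic set within $\mathcal{RP}_h^k$ if $\sharp\Sigma\le k$. □

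## 5 Generic Containment and Compactness

We need one more way of filling in a variable, and then two lemmas that build the counter-examples.

**Lemma 12.** *Let $Q\in\mathcal{RP}_h^k$ and $u,v\in\Sigma_z^*$, and suppose that every $q\in Q$ satisfies (II) or (III) of Lemma 5. If $\sharp\Sigma>k+\sqrt k$, then $uwv\notin L_z(Q)$ for some $w\in\Sigma^+$.*

*Proof.* There are at least $(\sharp\Sigma-k)^2>k$ pairs $(c,d)\in\Sigma^2$ such that $c\ne b_q$ and $d\ne a_q$ for all $q\in Q$. Choose one that also differs from every pair $(a_q,b_q)$. Put $w=c^Nd^N$, where $N\geq 1$ is at least the length of every partial word arising in (III). Suppose $w\in W_q$.

In case (II), the letter $b_q$ must lie in the second half of $w$. Then $a_q=d$, a contradiction.

In case (III), suppose the occurrence of $f$ meets the first half of $w$. Since $|f|\le N$, it ends inside $w$, and since $b_q\ne c$, it ends in the second half. Symmetrically, if it meets the second half, it begins in the first half. So it does both, and $(a_q,b_q)=(c,d)$, a contradiction. □

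An admissible set supplies the occurrences that a counter-example needs. We must also exclude all other occurrences, without using any extra letters.

**Lemma 13.** *Let $A$ be an alphabet with $1\le\sharp A\le\rho(h)$. There are $u,v\in A^*$ and a partial word $f$ over $A$, with at most $h$ don't cares and with letters at both ends, such that*

*(a) $f$ occurs in $uav$ for every $a\in A$, and*

*(b) $f$ does not occur in $(us_1v)(us_2v)\cdots(us_nv)$ for any letters $s_1,\dots,s_n\notin A$.*

*Proof.* Let $A=\{a_1,\dots,a_r\}$. If $r=1$, take $f=a_1$ and let $u$ and $v$ be empty.

Let $r\ge2$. Subsets of admissible sets are admissible, so some partial word $g$ with at most $h$ don't cares has an admissible set $T=\{t_1<\dots<t_r\}$. After trimming $g$ and renaming its letters, we may assume that $t_1=0$, that $t_r=N$ is the last position, and that $g(t_i)=a_i$.

Define $f$ by keeping $g(0)=a_1$ and, at all other positions, changing every letter outside $\{a_2,\dots,a_r\}$ to $a_2$. Then $a_1$ appears in $f$ only at position 0.

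We check that $T$ is still admissible. Equalities between letters at nonzero positions are preserved. Suppose condition 2 compares the position $t+d=0$, where $d\neq0$, with another position $t'+d$. Then $t_1<t<t'$, and the other position is $t_1+t'-t$. By Lemma 7 it carries a don't care, so nothing is required.

For $0<|d|\le N$, let $\tau(d)$ be the common value of those $f(t_i+d)$ that are defined and are letters. If there are none, let $\tau(d)=a_2$. Put

$$u=\tau(-N)\cdots\tau(-1),\qquad v=\tau(1)\cdots\tau(N).$$

Placing position $t_i$ over the middle of $ua_iv$ gives (a).

For (b), note that $\tau(d)=a_1$ only if $d=-t_i$ for some $i\ge2$. An occurrence of $f$ begins with $a_1$, so it would begin exactly $t_i$ positions before some $s_j$, for some $i\geq 2$. Then $s_j=f(t_i)\in A$, a contradiction. □

*Example 2.* For $h=1$ and $A=\{a,b,c\}$, the set $\{0,1,3\}$ gives $f=ab{\diamond}c$, $u=aba$ and $v=bcc$. The strings $uav$, $ubv$ and $ucv$ contain $abcc$, $abbc$ and $abac$, respectively. But $f$ does not occur in $uzv$. □

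**Lemma 14.** *Let $A_1,\dots,A_j$ be a partition of Σ into nonempty sets of size at most $\rho(h)$. There are $U,V\in\Sigma^*$ and partial words $F_1,\dots,F_j$ over Σ, each with at most $h$ don't cares and with letters at both ends, such that for all $i$ and all $c\in\Sigma_z$,*

$$F_i\text{ occurs in }UcV\iff c\in A_i .$$

*Proof.* Take $u_i,v_i,f_i$ for $A_i$ from Lemma 13. Let $\varphi_i$ be the homomorphism that maps every symbol $s\in\Sigma_z\cup\{\diamond\}$ to $u_isv_i$. Put $\Phi_i=\varphi_1\circ\dots\circ\varphi_i$, with $\Phi_0$ the identity. By induction, $\Phi_i(s)=U_isV_i$, where $U_i$ and $V_i$ are strings over $A_1\cup\dots\cup A_i$ that do not depend on $s$. Define

$$U=U_j,\qquad V=V_j,\qquad F_i=\Phi_{i-1}(f_i).$$

Then $F_i$ has as many don't cares as $f_i$, and it has letters at both ends.

Fix $i$ and $c$, and put $w=(\varphi_{i+1}\circ\dots\circ\varphi_j)(c)$. Then $UcV=\Phi_{i-1}(\varphi_i(w))$. The string $w$ consists of $c$ and of letters from $A_{i+1}\cup\dots\cup A_j$. By Lemma 13, $f_i$ occurs in $\varphi_i(w)$ if and only if $c\in A_i$.

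An occurrence of $f_i$ in $\varphi_i(w)$ gives one of $F_i$ in $UcV$. Conversely, suppose that $F_i$ occurs in $UcV$. Both are concatenations of pieces $U_{i-1}sV_{i-1}$ of one common length. Call $s$ the centre of such a piece. The centre of the first piece of $F_i$ is a letter of $A_i$, and no letter of $A_i$ appears in $U_{i-1}V_{i-1}$. So this centre lies over a centre of $UcV$. Hence all the pieces are aligned, and reading the centres gives an occurrence of $f_i$ in $\varphi_i(w)$. □

We can now prove the main theorem.

**Theorem 15.** *Let $k\ge1$ and $h\ge0$, and consider the implication*

$$L(P)\subseteq L(Q)\ \Longrightarrow\ P\trianglelefteq Q.\tag{$*$}$$

*(i) It holds for all $P$ and all $Q\in\mathcal{RP}_h^k$ if and only if $\sharp\Sigma\ge k\rho(h)+1$.*

*(ii) It holds for all $P\subseteq\mathcal{RP}_0$ and all $Q\in\mathcal{RP}_h^k$ if and only if $\sharp\Sigma\ge\max\{(k-1)\rho(h)+1,\ k+2\}$.*

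*Proof.* (i) Suppose that $\sharp\Sigma>k\rho(h)$ and that $P\trianglelefteq Q$ fails. By Lemma 3, there is a string in $L_z(P)\setminus L_z(Q)$. By Lemma 9, we can replace its letters $z$ one by one with letters of Σ while staying outside $L_z(Q)$. By (F1), the result is in $L(P)\setminus L(Q)$.

Conversely, suppose $\sharp\Sigma\le k\rho(h)$. Partition Σ into $j=\min\{k,\sharp\Sigma\}$ nonempty parts whose sizes differ by at most one. Each part has size at most $\rho(h)$. Apply Lemma 14, fix $a\in\Sigma$, and put

$$p=aU{\diamond}Va,\qquad q_i=x_1F_ix_2\quad(i=1,\dots,j).\tag{1}$$

For $c\in\Sigma_z$, the string $aUcVa$ is in $L_z(q_i)$ exactly when $c\in A_i$. So $Q=\{q_1,\dots,q_j\}$ satisfies $L(p)\subseteq L(Q)$, whereas $aUzVa\in L_z(p)\setminus L_z(Q)$.

(ii) Suppose the stated inequality holds. Then $\sharp\Sigma>k+\sqrt k$. For $k\le3$ this follows from $\sharp\Sigma\ge k+2$, and for $k\ge4$ from $\sharp\Sigma\ge2k-1$.

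By Lemma 3, it suffices to show for $p\in\mathcal{RP}_0$ that $L_z(p)\not\subseteq L_z(Q)$ implies $L(p)\not\subseteq L(Q)$. We use induction on the number of variables of $p$. The case of no variables is trivial.

Let $x$ be a variable of $p$. By Lemma 3, some string $uz^nv\in Z_{h+1}(p)$ is outside $L_z(Q)$, where $z^n$ is the image of $x$. We claim that $uwv\notin L_z(Q)$ for some $w\in\Sigma^+$.

If no $q\in Q$ satisfies (I) of Lemma 5 for these $u$ and $v$, the claim is Lemma 12. Otherwise let $q$ satisfy (I). Since $z^n\notin W_q$, no string of length $n$ is in $W_q$. The claim then follows from Lemma 9 applied to $Q\setminus\{q\}$, because $\sharp\Sigma>(k-1)\rho(h)$.

Let $p'$ be obtained from $p$ by substituting $w$ for $x$. Then $uwv\in L_z(p')\setminus L_z(Q)$. By the induction hypothesis $L(p')\not\subseteq L(Q)$, and so $L(p)\not\subseteq L(Q)$.

For the converse, first suppose $\sharp\Sigma\le(k-1)\rho(h)$. Apply Lemma 14 with $j\le k-1$ parts. Put $p=aUxVa$, and let $Q$ consist of the patterns $q_1,\dots,q_j$ defined as in (1), together with $aUxyVa$. Substitutions of length one for $x$ are covered by the $q_i$, and longer ones by the last pattern. Thus $L(p)\subseteq L(Q)$, but $aUzVa\notin L_z(Q)$.

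Finally, suppose $\sharp\Sigma\le k+1$. We extend Example 2 of [9]. Take distinct $a,b\in\Sigma$ and $p=x_1axbx_2$. Let $Q$ consist of $x_1abx_2$ and the patterns $x_1cx_2$ with $c\in\Sigma\setminus\{a,b\}$, so that $\sharp Q\le k$. A string from $a$ to $b$ contains either $ab$ or a third letter. Hence $L(p)\subseteq L(Q)$, but $aazbb\notin L_z(Q)$. □

For $h=0$, part (ii) and Lemma 4 recover the equivalence of semantic and syntactic containment in [9], with the thresholds 3 for $k=1$, 4 for $k=2$ and $2k-1$ for $k\ge3$.

Let $\mathcal{SP}_h$ be the set of separated patterns in $\mathcal{RP}_h$, and let $\mathcal{SP}_h^k$ be the class of its subsets of size at most $k$. This class has *compactness with respect to containment* if, for all $p\in\mathcal{SP}_h$ and $Q\in\mathcal{SP}_h^k$, the containment $L(p)\subseteq L(Q)$ implies $L(p)\subseteq L(q)$ for some $q\in Q$.

**Theorem 16.** *Suppose $k\ge2$ and $h\ge1$. Then $\mathcal{SP}_h^k$ has compactness with respect to containment if and only if $\sharp\Sigma\ge k\rho(h)+1$.*

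*Proof.* The "if" part follows from Theorem 15(i) and Lemma 4. If $\sharp\Sigma\le k\rho(h)$, take the patterns (1). They all belong to $\mathcal{SP}_h$, and $L(p)\subseteq L(q_1)\cup\dots\cup L(q_j)$. Since $j\ge2$, no $A_i$ is all of Σ. So no single $L(q_i)$ contains $L(p)$. □

Combining this with Theorem 8, we obtain explicit thresholds.

**Corollary 17.** *Suppose $k\ge2$. The least alphabet size for which $\mathcal{SP}_h^k$ has compactness is $3k+1$ for $h=1,2$ and $4k+1$ for $h=3,4,5$. For all $h\geq 1$ it is*

$$k\bigl(\sqrt h+O(h^{0.2625})\bigr),$$

*with an absolute implied constant.*

By the proof of Lemma 4, the relation $p\preceq q$ for separated $q$ reduces to the membership of one string of polynomial length in $L_z(q)$. This is decided in polynomial time by placing the partial words between the gaps of $q$ greedily from the left. Theorem 15(i) therefore also gives the following.

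**Corollary 18.** *Suppose $\sharp\Sigma>k\rho(h)$, which holds in particular if $\sharp\Sigma>k(\sqrt h+h^{1/4}+5)$. Then for every $P$ and every $Q\in\mathcal{SP}_h^k$, the containment $L(P)\subseteq L(Q)$ is equivalent to $P\sqsubseteq Q$, and it is decidable in time polynomial in the total length of $P$ and $Q$.*
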